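\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}
\title{A Constant Factor Gap Between the $\alpha$ and $\kappa$ Bounds for Shared Caches with Non-distinct Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $\Lambda$ shared caches filled by the Maddah-Ali--Niesen placement with memory ratio $\gamma$ and integer $t=\Lambda\gamma$. For distinct demands, it was shown in [N. S. Karat, S. Dey, A. Thomas and B. S. Rajan, arXiv:1901.03188] that the generalized independence number $\alpha$ equals the min-rank $\kappa$, so that concatenation gives optimal linear error correcting delivery. We show that both conclusions fail for non-distinct demands. By a new converse, the optimal delivery length, even with nonlinear codes, can exceed $1.477\alpha$. It never exceeds $2\alpha$, and it is at most $1.582\alpha$ when $t$ is large and $\gamma$ is small, which is the regime of our examples. The converse also gives the exact asymptotic average rate of this placement under uniform demands, when $t$ is fixed, each cache has $L$ users with $1\ll L\ll\Lambda$, and the number of files is proportional to the number of users. Finally, we give demands with two users per cache for which, over every finite field, concatenation is not an optimal scalar linear scheme once the number of errors is large enough.
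\end{abstract}

\section{INTRODUCTION}
In coded caching \cite{MaN}, contents stored in advance allow one broadcast to serve several users. Once an uncoded placement and the demands are fixed, delivery is an index coding problem. The standard converse for it is the acyclic bound, that is, the generalized independence number $\alpha$. For the placement of \cite{MaN} with one user per cache, this bound is met for every demand \cite{WTP,YMA}. Consequently an optimal linear error correcting scheme is obtained by concatenating the error-free delivery with a classical code \cite{KTR}.

In the Shared Cache (SC) system of \cite{PUE}, several users read the same cache. Karat, Dey, Thomas and Rajan \cite{KDTR} proved that $\alpha$ equals the min-rank $\kappa$ for SC prefetching with distinct demands. For non-distinct demands they applied the scheme of \cite{YMA} in rounds. They left undecided whether $\alpha=\kappa$ in that case, and whether concatenation remains optimal. A decentralized version of their scheme appears in \cite{PeR}.

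A shared cache is equivalent to a user with several requests. Order-optimal schemes for that model are given in \cite{JTLC,SeT}. Their guarantees hold against arbitrary placements, but concern average or peak rates and not individual demands. The closest results for individual demands are those of Wei and Ulukus \cite{WeU} and of Wan, Tuninetti, Ji and Caire \cite{WTJC}. Together they settle at most four caches with two requests each and $t=1$. For a symmetric model of overlapping files, \cite{WTJC} attains the acyclic bound in several cases and, in its extended version, comes within a factor of two in the others. For unrestricted index coding, it is known that the acyclic bound can be loose \cite{BKL} and that concatenation can be suboptimal \cite{DSC}. Those examples choose the side information freely, whereas here it is fixed by the placement.

All the results below are for SC prefetching with integer $t=\Lambda\gamma$, $1\le t<\Lambda$.
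\begin{itemize}
\item A fractional version of the acyclic bound holds for all delivery schemes, up to an error that is small when each cache shares demands with few other caches (Section~\ref{sec:converse}).
\item A delivery scheme meets this bound asymptotically for uniformly random demands, when $t$ is fixed, each cache has $L$ users with $1\ll L\ll\Lambda$, and the ratio of users to files converges to a positive constant. This determines how far the average rate of \cite{KDTR} can be improved in that regime (Section~\ref{sec:scheme}).
\item For $t\to\infty$ and $\gamma\to0$, the worst ratio of the optimal delivery length to $\alpha$ lies between $1.477$ and $e/(e-1)<1.582$. For all parameters, $\kappa\le2\alpha$ (Section~\ref{sec:gap}).
\item If $\kappa>\alpha+\log_q\Lambda!$, then concatenation is suboptimal over $\mathbb{F}_q$ for all sufficiently large numbers of errors. This happens already with two users per cache and $t=1$ (Section~\ref{sec:error}).
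\end{itemize}

We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$, and take $\binom nk=0$ for $n<k$. The sum of the entries of a nonnegative vector $y$ is $|y|$. The least length of a linear code over $\mathbb{F}_q$ with dimension $k$ and distance $d$ is $N_q[k,d]$.

\section{Preliminaries and Background}
\label{sec:prelim}
This section fixes the model and states the results that we use from \cite{PUE,YMA,DSC}.

\subsection{Shared Cache Scheme}
There are $N$ independent uniform files $X^1,\ldots,X^N$ of $F$ bits, $K$ users and $\Lambda$ caches. Each user reads one cache. Put $C=\binom\Lambda t$. SC prefetching splits $X^n$ into $C$ equal subfiles $X^n_\cT$, indexed by the $t$-subsets $\cT$ of $[\Lambda]$. Cache $\lambda$ stores $Z_\lambda=\{X^n_\cT:\lambda\in\cT,\ n\in[N]\}$.

For a demand vector $\bd$, let $\cD_\lambda$ be the set of files demanded at cache $\lambda$. Let $\cS_n=\{\lambda:n\in\cD_\lambda\}$, and call $s_n=|\cS_n|$ the \emph{multiplicity} of file $n$. Note that $\sum_ns_n\le K$. Define
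$$\Gamma(\lambda)=\{\lambda\}\cup\bigcup_{n\in\cD_\lambda}\cS_n,\qquad \Delta=\max_\lambda|\Gamma(\lambda)|.$$
The optimal rate $R^*(\bd)$ is the infimum, over all $F$ and all zero-error delivery schemes, linear or not, of the broadcast length divided by $F$.

Let
$$w_i=\frac1C\binom{\Lambda-i}{t},\qquad A=\sum_{i\ge1}w_i=\frac1C\binom{\Lambda}{t+1}=\frac{\Lambda-t}{t+1}.$$
The number $w_i$ is the probability that a random $t$-set of caches avoids $i$ given caches, and $\frac1A\sum_{j>i}w_j$ is the same probability for a $(t+1)$-set. Hence
\begin{equation}
\label{eq:tail}
\sum_{j>i}w_j\le Aw_i\le A(1-\gamma)^i .
\end{equation}

We use two known schemes. If $|\cD_\lambda|\le g$ for all $\lambda$, the SC delivery scheme \cite{PUE}, which is scalar linear over any field, has rate at most $gA$. If $K'$ users have one cache each, filled as above with parameter $t$, and they demand $N'$ distinct files, the scheme of \cite{YMA} has rate
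\begin{equation}
\label{eq:yma}
\sum_{i=1}^{N'}\binom{K'-i}{t}\Big/\binom{K'}{t}\ \le\ \sum_{i=1}^{N'}\Big(1-\frac i{K'}\Big)^t .
\end{equation}

\subsection{Index Coding and Error Correction}
Regard each subfile as one message in $\mathbb{F}_q$. A set of subfiles is a \emph{generalized independent set} if, for each of its nonempty subsets, some user demands a member of the subset and has no member of it in its cache. The largest size of such a set is $\alpha$. The min-rank $\kappa$ is the least length of a scalar linear delivery over $\mathbb{F}_q$. Let $\beta=CR^*(\bd)$ be the optimal delivery length measured in subfiles. Then $\alpha\le\beta\le\kappa$, where the first inequality is the acyclic bound.

Let $\mathcal{N}_q[\bd,\delta]$ be the least length of a scalar linear delivery that corrects $\delta$ errors. By \cite[Lemma 3.8]{DSC}, an encoding matrix $\mathbf{L}$ corrects $\delta$ errors if and only if $\mathbf{zL}$ has Hamming weight at least $2\delta+1$ for every \emph{confusable} vector $\mathbf z$. Here $\mathbf z$ is indexed by the subfiles, and it is confusable if for some $\lambda$ it vanishes on $Z_\lambda$ but not on all the files in $\cD_\lambda$. The $\alpha$-bound and the $\kappa$-bound \cite[Corollary 4.7]{DSC} are
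\begin{equation}
\label{eq:bds}
N_q[\alpha,2\delta+1]\le\mathcal{N}_q[\bd,\delta]\le N_q[\kappa,2\delta+1].
\end{equation}
The right side is the length of the best concatenation scheme.

\section{Generalized Independence Number for an Arbitrary Demand}
\label{sec:alpha}
We need upper bounds on $\alpha$, so we first check that the usual construction of acyclic sets \cite{WTP,WTJC,KDTR} is exhaustive. For an ordering $\pi=(\pi_1,\ldots,\pi_\Lambda)$ of the caches, call a file \emph{new at position $i$} if it is demanded at $\pi_i$ and at no earlier cache. Let $g_i(\pi)$ be the number of such files.

\begin{lem}
\label{lem:alpha}
For every demand, $\alpha=C\max_\pi\sum_ig_i(\pi)w_i$.
\end{lem}
\begin{IEEEproof}
Let $B_i$ consist of the subfiles $X^n_\cT$ with $n$ new at position $i$ and $\cT\cap\{\pi_1,\ldots,\pi_i\}=\emptyset$. Then $|B_i|=Cg_i(\pi)w_i$. Given a nonempty subset of $\bigcup_iB_i$, take the least $i$ for which it meets $B_i$. Cache $\pi_i$ stores no member of the subset, and one of its users demands a member. So $\bigcup_iB_i$ is a generalized independent set.

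Conversely, take a nonempty generalized independent set. Choose a cache $\pi_1$ which stores none of its members and at which some member is demanded. Delete all subfiles of files in $\cD_{\pi_1}$, and repeat with what remains. The chosen caches are distinct, and the subfiles deleted in step $i$ lie in $B_i$.
\end{IEEEproof}

Let $N_\pi(k)$ be the number of distinct files demanded at the first $k$ caches of $\pi$. If $J$ is a nonnegative integer random variable with $\Pr(J\ge i)=w_i$, the lemma reads
\begin{equation}
\label{eq:alphaJ}
\alpha/C=\max_\pi\E\,N_\pi(J).
\end{equation}
A file is counted only at the first cache that demands it. The lower bound on $\alpha$ stated in \cite[Theorem 4]{KDTR} needs this correction: for the motivating example of that paper it gives $10$, although $9$ transmissions suffice.

\section{A Lower Bound Beyond the Generalized Independence Number}
\label{sec:converse}
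A \emph{$k$-fold ordering} is a sequence $\lambda_1,\ldots,\lambda_{k\Lambda}$ in which every cache occurs $k$ times. Let $c_\lambda(i)$ be the number of occurrences of $\lambda$ among the first $i$ terms, and put
$$\bar w_i=\frac1C\sum_{\cT}\prod_{\lambda\in\cT}\Big(1-\frac{c_\lambda(i)}k\Big).$$
For a demanded file $n$, let $I_n$ be the set of the first $k$ positions $i$ with $\lambda_i\in\cS_n$.

\begin{thm}
\label{thm:converse}
For every demand, every $k\ge1$ and every $k$-fold ordering,
$$R^*(\bd)\ \ge\ \frac1k\sum_{n:\,s_n>0}\ \sum_{i\in I_n}\bar w_i\ -\ t(2t-1)\frac{K\Delta}{\Lambda}.$$
\end{thm}

For $k=1$ the main term is the sum in Lemma~\ref{lem:alpha}. For $k>1$, several caches can each account for a part of the same file. The proof reveals files and cache contents at random. A file that has probably been revealed already is cheap to reveal again, so we can afford to reveal it with a higher probability.

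\begin{IEEEproof}
Fix the files that are not demanded to constants. Let $N_e$ be the number of remaining files, $\mathbf X$ their collection, and $Y$ the broadcast of a scheme of rate $R$. Sums over $n$ run over the demanded files, and entropies are in units of $F$ bits. Then
\begin{equation}
\label{eq:start}
R\ge H(Y)=N_e-H(\mathbf X\mid Y).
\end{equation}

\emph{Step 1: The revealing process.} An \emph{item} is a demanded file or a cache content. Each item has $k$ positions. Those of $X^n$ form $I_n$, and those of $Z_\lambda$ are the occurrences of $\lambda$. Let $U_1,\ldots,U_{k\Lambda}$ be independent and uniform on $[0,1]$, and independent of the files. If $i$ is the $(c+1)$th position of an item, the item is \emph{revealed at $i$} when $U_i\le1/(k-c)$. An item may be revealed more than once. The probability that it is revealed at none of its first $c$ positions is
\begin{equation}
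\label{eq:survive}
\prod_{j=0}^{c-1}\Big(1-\frac1{k-j}\Big)=\frac{k-c}{k}.
\end{equation}
In particular every item is eventually revealed. Let $V_i$ be the collection of subfiles contained in the items revealed at positions $1,\ldots,i$. Below, entropies are computed for fixed values of the $U_i$, and $\E$ averages over these values. The chain rule gives
\begin{equation}
\label{eq:chain}
H(\mathbf X\mid Y)=\sum_i\E H(V_i\mid Y,V_{i-1}).
\end{equation}

\emph{Step 2: The cost of one position.} Fix $i$ and put $\lambda=\lambda_i$. Call a position $i'<i$ \emph{near} if $\lambda_{i'}\in\Gamma(\lambda)$, and \emph{far} otherwise. Let $V'\subseteq V_{i-1}$ consist of the subfiles revealed at far positions.

The items having $i$ as a position are $Z_\lambda$ and some of the files in $\cD_\lambda$. List them as $O_1,\ldots,O_r$, so that their numbers of earlier positions satisfy $c_1\ge\cdots\ge c_r$. Those revealed at $i$ form an initial segment of this list. Since $U_i$ is independent of the past,
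$$\E H(V_i\mid Y,V_{i-1})=\sum_{j=1}^r\frac1{k-c_j}\,\E H(O_j\mid Y,V_{i-1},O_1,\ldots,O_{j-1}).$$
The $j$th entropy is zero if $O_j$ was revealed before position $i$. Otherwise it is at most $H(O_j\mid Y,V',O_1,\ldots,O_{j-1})$, which depends only on the $U_{i'}$ at far positions. All earlier positions of $O_j$ are near. So the event that $O_j$ was not revealed before $i$ is independent of this last entropy, and by \eqref{eq:survive} it has probability $(k-c_j)/k$. Therefore
\begin{align}
\E H(V_i\mid Y,V_{i-1})&\le\frac1k\sum_{j=1}^r\E H(O_j\mid Y,V',O_1,\ldots,O_{j-1})\nonumber\\
&=\frac1k\,\E H(O_1,\ldots,O_r\mid Y,V')\ \le\ \frac1k\,\E H(Z_\lambda\mid V').\label{eq:step}
\end{align}
The last step holds because every file in $\cD_\lambda$ is a function of $(Y,Z_\lambda)$.

\emph{Step 3: Counting subfiles.} We have $\E H(Z_\lambda\mid V')=\frac1C\sum_n\sum_{\cT\ni\lambda}\Pr(X^n_\cT\notin V')$. Call a triple $(n,\cT,\lambda)$ with $\lambda\in\cT$ \emph{good} if $\Gamma(\lambda)$, $\cS_n$ and $\cT\setminus\{\lambda\}$ are pairwise disjoint, and \emph{bad} otherwise. The items containing $X^n_\cT$ are $X^n$ and the $Z_{\lambda'}$ with $\lambda'\in\cT$. The item $Z_\lambda$ has no far position. For a good triple, the other items have disjoint sets of positions, and all their positions before $i$ are far. Put $u_n(i)=1-|I_n\cap[i]|/k$. By \eqref{eq:survive}, a good triple has
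$$\Pr(X^n_\cT\notin V')=u_n(i-1)\prod_{\lambda'\in\cT\setminus\{\lambda\}}\Big(1-\frac{c_{\lambda'}(i-1)}k\Big).$$
For a bad triple we bound the probability by $1$. The definition of $\bar w_i$ gives
$$\bar w_{i-1}-\bar w_i=\frac1{kC}\sum_{\cT\ni\lambda}\ \prod_{\lambda'\in\cT\setminus\{\lambda\}}\Big(1-\frac{c_{\lambda'}(i-1)}k\Big).$$
Let $b$ be the total number of bad triples. Each cache occurs $k$ times, so \eqref{eq:chain} and \eqref{eq:step} yield
\begin{equation}
\label{eq:kernel}
H(\mathbf X\mid Y)\le\sum_n\sum_iu_n(i-1)(\bar w_{i-1}-\bar w_i)+\frac bC
=\sum_n\Big(1-\frac1k\sum_{i\in I_n}\bar w_i\Big)+\frac bC .
\end{equation}
The equality is summation by parts, with $u_n(0)=\bar w_0=1$ and $u_n(k\Lambda)=0$.

To bound $b$, fix $n$ and choose uniformly one of the $tC$ pairs $(\cT,\lambda)$. The relation $\lambda'\in\Gamma(\lambda)$ is symmetric, so $\Gamma(\lambda)$ meets $\cS_n$ with probability at most $s_n\Delta/\Lambda$. The set $\cT\setminus\{\lambda\}$ meets $\cS_n$ with probability at most $(t-1)s_n/\Lambda$. It meets $\Gamma(\lambda)$ with probability at most $(t-1)(\Delta-1)/(\Lambda-1)\le(t-1)\Delta/\Lambda$. These add up to at most $(2t-1)s_n\Delta/\Lambda$. Hence $b/C\le t(2t-1)K\Delta/\Lambda$, and \eqref{eq:start} and \eqref{eq:kernel} complete the proof.
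\end{IEEEproof}

Put $f_t(0)=0$ and, for $s\ge1$,
$$f_t(s)=\int_0^1\Big(1-\frac xs\Big)^tdx=\frac s{t+1}\bigg(1-\Big(1-\frac1s\Big)^{t+1}\bigg).$$

\begin{cor}
\label{cor:mult}
For every demand, $R^*(\bd)\ge\sum_nf_t(s_n)-t(2t-1)K\Delta/\Lambda$.
\end{cor}
\begin{IEEEproof}
Use $k$ consecutive passes through $1,\ldots,\Lambda$. The $r$th element $i$ of $I_n$ lies in pass $\lceil r/s_n\rceil$, so $\bar w_i\ge(1-\lceil r/s_n\rceil/k)^t$. The average of this over $r\in[k]$ tends to $f_t(s_n)$ as $k\to\infty$.
\end{IEEEproof}

\begin{exmp}
\label{ex:triangle}
Let $t=1$, $\Lambda=N=3m$ and $K=6m$, with two users per cache. Divide the caches and the files into $m$ triples each. The three caches of the $j$th triple demand the three pairs of files from the $j$th triple of files. Thus $s_n=2$ and $\Delta=3$.

Any $k$ caches demand at most $\min(2k,m+k,3m)$ files. Equality holds for all $k$ if we list one cache from each triple, then a second from each, and then the rest. By \eqref{eq:alphaJ},
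$$\alpha=2\sum_{i=1}^m(3m-i)+\sum_{i=m+1}^{2m}(3m-i)=\frac{13m^2-3m}2 .$$
Corollary~\ref{cor:mult} gives $R^*(\bd)\ge9m/4-6$. So over every field,
\begin{equation}
\label{eq:triangle}
\kappa-\alpha\ \ge\ \beta-\alpha\ \ge\ \frac{m^2}4-\frac{33m}2 .
\end{equation}
For $m=1$ the acyclic bound is achievable \cite{WTJC}. For $m>66$ no scheme achieves it.
\end{exmp}

\section{An Improved Delivery Scheme and the Average Rate}
\label{sec:scheme}
\subsection{General Delivery Phase}
In \cite{KDTR}, the users of a cache take turns, and each uses the whole cache in its own round. We instead divide the cache among many virtual users and serve them together. The scheme of \cite{YMA} can then exploit repetitions that would have fallen in different rounds. Virtual users are familiar from demand-private caching, for example \cite{Kam}. For $0\le x\le\Lambda$ let
$$\varphi(x)=\int_0^x(1-u/\Lambda)^t\,du,\qquad\text{so that}\qquad\varphi(\Lambda/s)=\frac\Lambda sf_t(s).$$

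\begin{lem}
\label{lem:scheme}
For each demanded file $n$, designate a fraction $p_n$ of each of its subfiles. Let $\ell>0$ satisfy $\sum_{n\in\cD_\lambda}p_n\le\ell$ for all $\lambda$. Then the designated parts can be delivered to all users who demand them, at any rate greater than $\ell\varphi(|p|/\ell)$.
\end{lem}
\begin{IEEEproof}
Note that $|p|\le\Lambda\ell$. We may assume that $p\ne0$, and that $p$ and $\ell$ are rational: otherwise round $p$ down and $\ell$ up, and send the small remainder uncoded. Choose a positive integer $m$ such that every $mp_n/\ell$ is an integer. Cut the designated part of file $n$ into $mp_n/\ell$ virtual files, each containing a fraction $\ell/m$ of every subfile. At most $m$ virtual files are needed at any cache. Place $m$ virtual users at each cache and let them demand these virtual files. A spare virtual user demands an arbitrary virtual file.

Split each virtual file anew into $\binom{m\Lambda}t$ equal pieces, indexed by the $t$-sets $\cT'$ of virtual users. Piece $\cT'$ is drawn in equal amounts from those subfiles whose index $\cT$ contains the caches of all the members of $\cT'$. This rule is invariant under permutations of the caches. So the same total amount is drawn from each subfile, and the splitting is possible for a suitable $F$.

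If a virtual user at cache $\lambda$ belongs to $\cT'$, then piece $\cT'$ is stored in $Z_\lambda$. Thus the real users can simulate a system of $m\Lambda$ users with one cache each and parameter $t$. In it, $m|p|/\ell$ distinct files of size $\ell/m$ are demanded. By \eqref{eq:yma}, the rate is at most
$$\frac\ell m\sum_{i=1}^{m|p|/\ell}\Big(1-\frac i{m\Lambda}\Big)^t\le\ell\varphi(|p|/\ell).$$
\end{IEEEproof}

\begin{cor}
\label{cor:regular}
Suppose that each cache has $L$ users who demand $L$ different files, and that every demanded file has multiplicity $s$. Then
$$\frac{\Lambda L}sf_t(s)-t(2t-1)sL^2\ \le\ R^*(\bd)\ \le\ \frac{\Lambda L}sf_t(s).$$
\end{cor}
\begin{IEEEproof}
There are $\Lambda L/s$ demanded files, and $\Delta\le sL$. Apply Corollary~\ref{cor:mult}, and Lemma~\ref{lem:scheme} with $p_n=1$ and $\ell=L$.
\end{IEEEproof}

The difference between these bounds does not depend on $\Lambda$ or on the pattern of the overlaps.

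\subsection{Average Rate}
\begin{thm}
\label{thm:average}
Fix $t\ge1$ and $\mu>0$. Consider systems with $L$ users at each cache, where $L\to\infty$, $L/\Lambda\to0$ and $K/N\to\mu$. Let the demands be independent and uniform, and let $S$ be a Poisson random variable with mean $\mu$. Under SC prefetching,
$$\frac{\E_\bd R^*(\bd)}N\to\E f_t(S),\qquad\frac{\E_\bd\,\alpha}{CN}\to\E\frac S{S+t},$$
and the first limit is strictly larger than the second.
\end{thm}
\begin{IEEEproof}
\emph{Converse.} Each $s_n$ is binomial with parameters $\Lambda$ and $1-(1-1/N)^L\sim\mu/\Lambda$. So $\E f_t(s_n)\to\E f_t(S)$. Given the demands at $\lambda$, the other caches belong to $\Gamma(\lambda)$ independently, each with probability at most $L^2/N=o(1)$. By Hoeffding's inequality and a union bound, $\Delta\le1+\Lambda L^2/N+\Lambda^{2/3}$ with probability tending to one. Hence $\E\Delta=o(\Lambda)$, and Corollary~\ref{cor:mult} gives the lower bound.

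\emph{Achievability.} Write $P_s=\Pr(S=s)$. Let $L_{\lambda,s}$ be the number of users at cache $\lambda$ whose file has multiplicity $s$. Two given users of a cache demand different files with probability tending to one. Given this, the other caches act independently. Each demands a specified one of the two files with probability $(\mu+o(1))/\Lambda$, and both with probability $O(\Lambda^{-2})$. So the two multiplicities converge jointly to independent copies of $1+S$. It follows that $L_{\lambda,s}/L\to P_{s-1}$ in mean square.

Fix $s_0$, and send uncoded the files of multiplicity greater than $s_0$. The expected cost is $N(\Pr(S>s_0)+o(1))$. Next, for each $s\in[s_0]$ and each $\lambda$, send uncoded enough files of multiplicity $s$ to leave at most $\ell_s=LP_{s-1}$ of them in $\cD_\lambda$. This takes at most $(L_{\lambda,s}-\ell_s)^++1$ files, so its total expected cost is $o(\Lambda L)=o(N)$. At most $\Lambda\ell_s/s$ files of multiplicity $s$ remain. By Lemma~\ref{lem:scheme} they cost at most
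$$\ell_s\varphi(\Lambda/s)=\frac{KP_{s-1}}sf_t(s)=(1+o(1))NP_sf_t(s).$$
Sum over $s\in[s_0]$ and then let $s_0\to\infty$.

\emph{The limit of $\alpha$.} The number of distinct files demanded at a fixed set of $k$ caches has mean $N(1-e^{-\mu k/\Lambda}+o(1))$, uniformly in $k$. By McDiarmid's inequality, it deviates from its mean by more than $\epsilon N$ with probability at most $2e^{-2\epsilon^2N^2/K}$. Since $\Lambda=o(N)$, a union bound covers all $2^\Lambda$ sets. Also $J/\Lambda$ converges in distribution to the density $t(1-x)^{t-1}$ on $[0,1]$. By \eqref{eq:alphaJ} and the identity $\E(1-x)^S=e^{-\mu x}$,
$$\frac{\E_\bd\,\alpha}{CN}\to\int_0^1(1-e^{-\mu x})\,t(1-x)^{t-1}dx=\E\frac S{S+t}.$$
Finally, for $s\ge1$, integration by parts gives
$$f_t(s)-\frac s{s+t}=\int_0^1\big[(1-x)^s-(1-sx)^+\big]\,t(1-x)^{t-1}dx .$$
This is zero for $s=1$ and positive for $s\ge2$.
\end{IEEEproof}

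For comparison, run the scheme of \cite{KDTR} in this regime, with the users in their given order. A round with $N'$ distinct files costs $\sum_{i\le N'}w_i$, which lies between $AN'/\Lambda$ and $A$. A request is repeated within its cache with probability at most $L/N$, and within its round with probability at most $\Lambda/N$. Both tend to zero, so the average rate is $(1+o(1))LA\sim N\mu/(t+1)$. The largest possible improvement under SC prefetching is therefore asymptotically the factor $\mu/((t+1)\E f_t(S))$, which is unbounded in $\mu$.

\begin{exmp}
Let $t=1$ and $\mu=2$. To first order, the scheme of \cite{KDTR} has average rate $N$, the optimal average rate is about $0.615N$, and the acyclic bound is about $0.568N$.
\end{exmp}

\section{The Size of the Gap}
\label{sec:gap}
In this section we bound the worst value of $\beta/\alpha$ from both sides.

\subsection{Demands with a Large Gap}
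Let $G=\int_0^\infty\frac{e^{-x}}{1+x}dx=0.596347\ldots$ be the Euler--Gompertz constant. Then $G/(1-G)=1.4773\ldots$.

\begin{thm}
\label{thm:gap}
For every $\epsilon>0$ there is a shared cache system with $t>1/\epsilon$ and $\gamma<\epsilon$, and a demand, such that over every field
$$\kappa\ \ge\ \beta\ \ge\ \Big(\frac G{1-G}-\epsilon\Big)\alpha .$$
\end{thm}
\begin{IEEEproof}
Take integers $a,s,m\ge2$, and a common multiple $b$ of $a+1,\ldots,a+a^2$. Form $a^2$ groups of caches, each made of $m$ blocks of $s^2$ caches. Thus $\Lambda=a^2ms^2$. Put $t=as$, so that $\gamma=1/(ams)$.

For each block of group $j$ and each $s$-subset of that block, create $b/(a+j)$ files. Each of these files is demanded by one user at each cache of the subset, and by no one else. With $Q=bm\binom{s^2}s$, group $j$ has $Q/(a+j)$ files. So $N\le aQ$, $K=sN$ and $\Delta=s^2$.

\emph{Lower bound on $\beta$.} Apply Theorem~\ref{thm:converse} with $k=s$. Use $s$ passes through the caches, each listing group $1$ first, then group $2$, and so on. For a file $n$ of group $j$, the whole of $I_n$ lies in the first pass, within group $j$. For $i\in I_n$ we have $c_\lambda(i)\le1$ on the first $j$ groups and $c_\lambda(i)=0$ elsewhere. A random $\cT$ has on average $tj/a^2=sj/a$ caches in the first $j$ groups. By Jensen's inequality, $\bar w_i\ge(1-1/s)^{sj/a}$. The error term in Theorem~\ref{thm:converse} does not depend on $m$, while $Q$ is proportional to $m$. Hence
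\begin{equation}
\label{eq:gaplow}
\liminf_{m\to\infty}\frac\beta{CQ}\ge\sum_{j=1}^{a^2}\frac{(1-1/s)^{sj/a}}{a+j}.
\end{equation}
The right side tends to $G$ when first $s\to\infty$ and then $a\to\infty$.

\emph{Upper bound on $\alpha$.} If $\xi s$ caches of a block are selected, the fraction of the files of that block that they demand is
$$1-\prod_{i=0}^{s-1}\Big(1-\frac{\xi s}{s^2-i}\Big)^+ .$$
As functions of $\xi\ge0$, these are distribution functions converging to the continuous distribution function $1-e^{-\xi}$. The convergence is therefore uniform. So the fraction is at most $1-e^{-\xi}+\epsilon_s$, where $\epsilon_s\to0$ as $s\to\infty$.

Now select any $k$ caches, with $\xi_Bs$ of them in block $B$. Put $\tau=\gamma k=\frac1{am}\sum_B\xi_B$. For a block of group $j$ let $v_B=1/(1+j/a)$, so that it has $Qv_B/(am)$ files. The number $N(k)$ of files demanded at the selected caches satisfies
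$$\frac{N(k)}Q\le\frac1{am}\sum_Bv_B(1-e^{-\xi_B})+a\epsilon_s .$$
Define $z\ge1$ by $z-1-\ln z=\tau$, and let
$$\psi(v)=\max_{\xi\ge0}\Big[v(1-e^{-\xi})-\frac\xi z\Big].$$
This equals $v-(1+\ln(vz))/z$ for $v\ge1/z$, and zero otherwise. It is nondecreasing in $v$. Therefore
\begin{align*}
\frac1{am}\sum_Bv_B(1-e^{-\xi_B})&\le\frac\tau z+\frac1a\sum_{j=1}^{a^2}\psi\Big(\frac1{1+j/a}\Big)\\
&\le\frac\tau z+\int_1^z\Big(\frac1x-\frac{1+\ln(z/x)}z\Big)dx=\ln z-1+\frac1z ,
\end{align*}
where we used $\int_1^z\ln(z/x)\,dx=\tau$. Call the last expression $h(\tau)$. It is increasing, and $h(0)=0$. By \eqref{eq:tail}, $\Pr(\gamma J\ge\tau)\le e^{-\tau}=ze^{1-z}$. So \eqref{eq:alphaJ} gives
\begin{equation}
\label{eq:gapup}
\frac\alpha{CQ}\le\E h(\gamma J)+a\epsilon_s\le\int_1^\infty ze^{1-z}\Big(\frac1z-\frac1{z^2}\Big)dz+a\epsilon_s=1-G+a\epsilon_s .
\end{equation}
In \eqref{eq:gaplow} and \eqref{eq:gapup}, take $a$ large, then $s$ large, and then $m$ large.
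\end{IEEEproof}

\subsection{Upper Bounds for Every Demand}
The maximization in Lemma~\ref{lem:alpha} is a relative of min sum set cover \cite{FLT}. The proof below uses the greedy rule and randomized rounding, which are the usual tools for such covering problems.

\begin{thm}
\label{thm:upper}
For every demand, $\kappa\le2\alpha$ over every field, and
$$\beta\le\frac e{e-1}\cdot\frac{t+1}{t(1-\gamma)}\cdot\alpha .$$
\end{thm}
\begin{IEEEproof}
\emph{The bound on $\kappa$.} Order the caches greedily, always choosing next a cache with the most new files. Let $g_i$ be the number of new files at position $i$. For $0\le k<\Lambda$, send uncoded the files demanded at the first $k$ caches. At most $g_{k+1}$ files are still needed at any cache, and we send these by SC delivery. Thus $\kappa/C\le\sum_{i\le k}g_i+Ag_{k+1}$. Average over $k$ with weights $w_{k+1}/A$. By \eqref{eq:tail} and Lemma~\ref{lem:alpha},
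$$\frac\kappa C\le\sum_ig_i\,\frac1A\sum_{j>i}w_j+\sum_ig_iw_i\le2\sum_ig_iw_i\le\frac{2\alpha}C .$$

\emph{The bound on $\beta$, Step 1: Prices for the files.} Vectors are indexed by the demanded files. Let
$$\Pi=\Big\{y\ge0:\sum_{n\in\cD_\lambda}y_n\le1\text{ for all }\lambda\Big\}.$$
For $p\ge0$, let $\Psi(p)$ be the infimum of $\sum_j\ell_j\varphi(|y^{(j)}|)$ over all finite decompositions $p=\sum_j\ell_jy^{(j)}$ with $\ell_j>0$ and $y^{(j)}\in\Pi$. Applying Lemma~\ref{lem:scheme} to each term gives $R^*(\bd)\le\Psi(\mathbf 1)$.

The function $\Psi$ is finite, subadditive and positively homogeneous. So it has a subgradient $\omega$ at $\mathbf 1$, and homogeneity gives $\omega\cdot\mathbf 1=\Psi(\mathbf 1)$ and $\omega\cdot p\le\Psi(p)$ for all $p\ge0$. Hence
\begin{equation}
\label{eq:prices}
R^*(\bd)\le\sum_n\omega_n,\qquad\omega\cdot y\le\varphi(|y|)\quad\text{for all }y\in\Pi .
\end{equation}
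The set $\Pi$ is closed under setting entries to zero, and $\varphi$ is increasing. So \eqref{eq:prices} remains true when each $\omega_n$ is replaced by $\omega_n^+$. Taking $y$ to be a unit vector then shows that $0\le\omega_n\le1$.

\emph{Step 2: A distribution on the caches.} Let $\theta\in[0,1]$ and $y\in\Pi$. Apply \eqref{eq:prices} to the restriction $y'$ of $y$ to the files with $\omega_n>\theta$. Since $(1-u/\Lambda)^t\le e^{-\gamma u}$,
\begin{equation}
\label{eq:hinge}
\sum_ny_n(\omega_n-\theta)^+\le\varphi(|y'|)-\theta|y'|\le\int_0^\infty(e^{-\gamma u}-\theta)^+du .
\end{equation}
Let $c=1-1/e$ and $r(x)=\gamma cx/(1-cx)$ for $x\in[0,1]$. We have $r(x)=r'(0)x+\int_0^1r''(\theta)(x-\theta)^+d\theta$, with $r'(0)>0$ and $r''>0$. Combining the inequalities \eqref{eq:hinge} with these weights gives
$$\sum_ny_nr(\omega_n)\le\int_0^\infty r(e^{-\gamma u})\,du=\int_0^1\frac{c\,dx}{1-cx}=1\qquad\text{for all }y\in\Pi .$$
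By linear programming duality, there is a probability distribution $\rho$ on the caches with $\rho(\cS_n)\ge r(\omega_n)$ for all $n$.

\emph{Step 3: A random ordering.} Draw caches independently from $\rho$ and order them by first appearance, placing those of probability zero last. Fix a file $n$ with $\omega_n>0$, and put $\rho_n=\rho(\cS_n)$. The position $i_n$ at which $n$ is new is at most the number of draws needed to hit $\cS_n$. By \eqref{eq:tail}, the partial sums of $w_1,w_2,\ldots$ are at least those of the sequence $A\gamma(1-\gamma)^{i-1}$. The geometric probabilities are nonincreasing, so summation by parts gives
$$\E w_{i_n}\ge\sum_{i\ge1}\rho_n(1-\rho_n)^{i-1}w_i\ge A\gamma\sum_{i\ge1}\rho_n(1-\rho_n)^{i-1}(1-\gamma)^{i-1}\ge\frac{A\gamma\rho_n}{\rho_n+\gamma}\ge A\gamma c\,\omega_n .$$
The last step uses $r(x)/(r(x)+\gamma)=cx$. By Lemma~\ref{lem:alpha} and \eqref{eq:prices}, $\alpha/C\ge\sum_n\E w_{i_n}\ge A\gamma cR^*(\bd)$. Since $A\gamma=t(1-\gamma)/(t+1)$, the bound follows.
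\end{IEEEproof}

Thus, for large $t$ and small $\gamma$, some demands allow the acyclic bound to be raised by a factor of $1.477$, and no demand allows a factor greater than $1.582$.

\section{Error Correcting Delivery for Non-distinct Demands}
\label{sec:error}
Neither bound in \eqref{eq:bds} is tight in general. For the $\alpha$-bound, fix $q$ and $\delta$. The Gilbert--Varshamov bound gives $N_q[\alpha,2\delta+1]=\alpha+O(\log\alpha)$, while $\mathcal{N}_q[\bd,\delta]\ge\kappa$. So for the demands of Theorem~\ref{thm:gap}, with $\epsilon$ small and $m$ large, the optimal length is more than $1.477$ times the $\alpha$-bound.

For the $\kappa$-bound, we construct a code whose length for large $\delta$ is controlled by $\alpha$.

\begin{thm}
\label{thm:concat}
For every demand and every finite field $\mathbb{F}_q$,
\begin{equation}
\label{eq:plotkin}
\limsup_{\delta\to\infty}\frac{\mathcal{N}_q[\bd,\delta]}{2\delta+1}\le\frac q{q-1}\Big(1-\frac1{\Lambda!\,q^\alpha}\Big).
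\end{equation}
If $\kappa>\alpha+\log_q\Lambda!$, then there is $\eta>0$ such that $\mathcal{N}_q[\bd,\delta]\le N_q[\kappa,2\delta+1]-\eta\delta$ for all sufficiently large $\delta$.
\end{thm}
\begin{IEEEproof}
For a sequence $\sigma$ of distinct caches, let $\cP_\sigma$ be the set of subfiles that are stored at a cache of $\sigma$ or belong to a file demanded at a cache of $\sigma$. For nonempty $\sigma=(\sigma',\lambda)$, define
$$\cP^-_\sigma=\cP_{\sigma'}\cup Z_\lambda,\qquad a_\sigma=a_{\sigma'}+|\cP_\sigma\setminus\cP^-_\sigma|,$$
with $a_\emptyset=0$. If $\sigma$ has length $i$, then $\cP_\sigma\setminus\cP^-_\sigma$ is the set $B_i$ in the proof of Lemma~\ref{lem:alpha}. So $a_\sigma\le\alpha$.

For a set $\cP$ of subfiles, let $\nu_\cP$ be the uniform distribution on the vectors over $\mathbb{F}_q$ supported in $\cP$. Put
$$\nu=\sum_{\sigma\ne\emptyset}\big(q^{a_\sigma}\nu_{\cP_\sigma}-q^{a_{\sigma'}}\nu_{\cP^-_\sigma}\big).$$
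Each summand is a nonnegative measure, because $\cP^-_\sigma\subseteq\cP_\sigma$ and $a_\sigma-|\cP_\sigma|=a_{\sigma'}-|\cP^-_\sigma|$. Every $\sigma$ is a prefix of an ordering of all the caches, and the masses telescope along each ordering. So the total mass $\Omega$ of $\nu$ satisfies $0<\Omega\le\Lambda!\,(q^\alpha-1)$.

Under $\nu_\cP$, the probability that $\mathbf z\cdot\mathbf u\ne0$ is $0$ if $\mathbf z$ vanishes on $\cP$, and $1-1/q$ otherwise. Therefore
$$\nu\{\mathbf u:\mathbf z\cdot\mathbf u\ne0\}=\Big(1-\frac1q\Big)\bigg(\Omega-\sum_{\substack{\sigma\ne\emptyset\\ \mathbf z=0\text{ on }\cP_\sigma}}q^{a_\sigma}+\sum_{\substack{\sigma\ne\emptyset\\ \mathbf z=0\text{ on }\cP^-_\sigma}}q^{a_{\sigma'}}\bigg).$$
Let $\mathbf z$ be confusable, with $\lambda$ a cache that witnesses this. Suppose that $\mathbf z$ vanishes on $\cP_\sigma$, where $\sigma$ may be empty. Then $\lambda$ does not occur in $\sigma$, and $\mathbf z$ vanishes on $\cP^-_{(\sigma,\lambda)}$. So $(\sigma,\lambda)$ contributes $q^{a_\sigma}$ to the second sum. These contributions cancel the whole first sum, and the one from $\sigma=\emptyset$ is left over. Hence
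$$\nu\{\mathbf u:\mathbf z\cdot\mathbf u\ne0\}\ge(1-1/q)(\Omega+1).$$

The distribution $\nu/\Omega$ is rational, so it is the empirical distribution of the columns of some matrix $\mathbf L$. For every confusable $\mathbf z$, at least a fraction $(1-1/q)(1+1/\Omega)$ of the entries of $\mathbf{zL}$ are nonzero. Repeat $\mathbf L$ until this guarantees weight $2\delta+1$. The left side of \eqref{eq:plotkin} is then at most $\frac q{q-1}\big(1-\frac1{\Omega+1}\big)$. Since $\Omega+1\le\Lambda!\,q^\alpha$, this proves \eqref{eq:plotkin}.

By the Plotkin bound, $N_q[\kappa,2\delta+1]\ge(2\delta+1)\frac q{q-1}(1-q^{-\kappa})$. Comparing with \eqref{eq:plotkin} gives the second statement.
\end{IEEEproof}

\begin{exmp}
Take the system of Example~\ref{ex:triangle} with $m\ge200$. By \eqref{eq:triangle},
$$\kappa-\alpha\ge m\Big(\frac m4-\frac{33}2\Big)>3m\log_2(3m)\ge\log_q\Lambda!$$
for every $q$. So over any fixed field, and for all sufficiently large $\delta$, no concatenation of a scalar linear delivery with a linear error correcting code is optimal. The relative saving guaranteed by Theorem~\ref{thm:concat} is exponentially small in $\alpha$. The example settles the question of optimality, but it does not give a practical gain.
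\end{exmp}

\section{Conclusion}
Under SC prefetching, repeated demands can separate the optimal delivery length from the generalized independence number by a constant factor. For large $t$ and small $\gamma$, the worst factor lies between $G/(1-G)$ and $e/(e-1)$, and its exact value remains open. The converse behind this separation is asymptotically tight for the regular demands of Corollary~\ref{cor:regular} with fixed $t$, $s$ and $L$, and for the random demands of Theorem~\ref{thm:average}. The separation also implies that concatenation is not always optimal. We do not know whether, under SC prefetching, it can lose a fixed fraction of the length in arbitrarily large systems.

\end{document}
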